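# The Exact Gaps of the Rank and Chvátal Relaxations for Stable Sets in Quasi-Line Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The non-trivial facets of the stable set polytope of a line graph are rank inequalities, and one round of Chvátal-Gomory cuts derives them from the clique inequalities. Both properties fail for quasi-line graphs, by examples of Giles and Trotter and of Oriolo. We determine by how much they fail.

On every quasi-line graph, the rank inequalities approximate the stable set polytope within a factor $21/20$, and the first Chvátal closure of the clique relaxation does so within a factor $39/38$. These factors are attained by graphs with 14 and 26 vertices. For connected quasi-line graphs with weights in $[0,1]$, the additive errors are at most $3-2\sqrt2$ and $5-2\sqrt6$, and these constants are best possible too. As a consequence, the fractional chromatic number of a quasi-line graph is at most $21/20$ times its Hall ratio. The results follow from an exact formula for the largest violation, over each relaxation, of a clique-family inequality whose cliques are arranged along a cycle.

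**Keywords:** *stable set polytope, quasi-line graphs, rank inequalities, Chvátal closure, integrality gap, Hall ratio.*

## 1 Introduction

Edmonds' description of the matching polytope [7] is simple in two ways. Read as a description of the stable set polytope of a line graph, it needs only non-negativity and *rank* inequalities. Moreover, each of these follows from the clique inequalities by at most one rounding step. Edmonds conjectured that the second property extends to claw-free graphs (see [11, 14]).

In 1981 Giles and Trotter [11] disproved the conjecture. They also gave quasi-line graphs $G^2,G^3,\dots$ whose facets have arbitrarily large coefficients. Oriolo [14] explained these facets by his *clique-family inequalities*. He showed that they are not sequential liftings of rank facets, which had been characterized by Galluccio and Sassano [9]. He also gave a quasi-line graph with 74 vertices on which Edmonds' conjecture fails.

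That clique-family inequalities suffice for quasi-line graphs, Ben Rebea's Conjecture in [14], was proved by Chudnovsky and Seymour [3] and by Eisenbrand, Oriolo, Stauffer and Ventura [8]. Stauffer [18] and Oriolo and Stauffer [15] related the relevant families to circulants. Pêcher and Wagler showed that non-rank facets are common even among circulants [16], and they bounded the Chvátal rank of a clique-family inequality in terms of its parameters [17].

So the complicated facets are needed for an exact description. We ask how much is lost without them. *How far from the stable set polytope of a quasi-line graph can a point be, if it satisfies all rank inequalities, or all the cuts allowed by Edmonds' conjecture?*

We have not found this question in the literature. The closest result is due to Coulonges, Pêcher and Wagler [5]: on quasi-line graphs the clique inequalities alone give a factor $3/2$. We know of no better earlier bound for either of the two stronger relaxations.

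Our answer is in the following table, which also covers a natural extension of the rank inequalities (Theorems 5.2 and 5.3).

| Relaxation | Worst ratio on quasi-line graphs | Supremum of the additive error on connected quasi-line graphs, weights in $[0,1]$ |
|---|---|---|
| rank inequalities | $21/20$ | $3-2\sqrt2\approx0.172$ |
| first Chvátal closure | $39/38$ | $5-2\sqrt6\approx0.101$ |
| valid inequalities with coefficients in $\{0,\dots,h\}$ | $1+\Theta(1/h^2)$ | $(\sqrt{h+1}-\sqrt h)^2$ |

The ratio $21/20$ is attained by $G^2$, the graph in Figure 1 of [14]. Thus the first graph of Giles and Trotter is already as bad as any quasi-line graph.

This result can also be read in terms of colorings. The fractional chromatic number equals the Hall ratio for line graphs, while for general graphs their quotient is unbounded [2, 6]. For quasi-line graphs its maximum is $21/20$ (Corollary 5.5).

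Following Goemans [10], we measure a relaxation facet by facet. The main step, Theorem 4.1, computes the largest violation of each type of inequality that can be needed. The upper bound comes from averaging over evenly spaced subfamilies of a clique family. The lower bound reduces to a statement about concave functions of one variable.

Section 2 recalls the description of the polytope in the form that we need. Section 3 contains the averaging argument, and Section 4 the exact formula. In Section 5 we derive the constants. Section 6 lists some open questions.

### 1.1 Notations and definitions

Let $G(V,E)$ be a finite simple graph. For $x\in\mathbb R^V$ and $U\subseteq V$ we write $x(U)=\sum_{v\in U}x_v$. For a real number $t$ we write $t^+=\max(t,0)$. The polytope $STAB(G)$ is the convex hull of the incidence vectors of the stable sets, and

$$Fract(G)=\{x\ge0:\ x(C)\le1\text{ for each clique }C\}.$$

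We denote by $\alpha(U)$ the largest size of a stable set contained in $U$, and by $\alpha_w(G)$ the maximum of $wx$ over $STAB(G)$.

For an integer $h\ge1$, let $P_h(G)$ be the set of $x\ge0$ such that $wx\le\alpha_w(G)$ for every integer vector $w$ with entries at most $h$. Negative entries of $w$ can be replaced by zeros without changing $\alpha_w(G)$. Hence $P_1(G)$ is the polytope given by non-negativity and the rank inequalities $x(U)\le\alpha(U)$.

The *first Chvátal closure* [4] of $Fract(G)$ is

$$Ch(G)=\Big\{x:\ wx\le\big\lfloor\max\{wx':x'\in Fract(G)\}\big\rfloor\text{ for each }w\in\mathbb Z^V\Big\}.$$

All these polytopes lie between $STAB(G)$ and $Fract(G)$. The letter $P$ stands for any one of the relaxations $P_h$ and $Ch$.

A graph is *quasi-line* if every neighborhood is the union of two cliques. It is a *circular interval graph* if its vertices can be ordered cyclically so that every edge lies in a clique of consecutive vertices. An *arc* of $\mathbb Z_n$ is a set of cyclically consecutive elements.

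## 2 From quasi-line graphs to arcs of a cycle

We use the following structural result. Chudnovsky and Seymour proved (i) when $G$ is not a so-called fuzzy circular interval graph. Eisenbrand et al. proved (ii) when it is.

**Theorem 2.1** [3, 8] *For a connected quasi-line graph $G$, at least one of the following holds.*

*(i) $STAB(G)$ is described by non-negativity, the clique inequalities, and the inequalities $x(T)\le(|\mathcal F|-1)/2$, where $\mathcal F$ is a family of an odd number of cliques and $T$ is the set of vertices lying in at least two of them.*

*(ii) Each facet inducing inequality of $STAB(G)$ is valid for $STAB(H)$, for some circular interval graph $H$ obtained from $G$ by deleting edges.*

The inequalities in (i) have $0/1$ coefficients and need one rounding step. So in that case $P(G)=STAB(G)$.

Let $k,a,r$ be positive integers, and put

$$p=a+r,\qquad n=kp+r=(k+1)p-a.$$

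Let $I$ and $O$ be disjoint sets of vertices of a graph. Suppose that each $v\in I\cup O$ is given an arc $B_v$ of $\mathbb Z_n$, with $p$ elements if $v\in I$ and $p-1$ elements if $v\in O$. Suppose also that each set $C_i=\{v:i\in B_v\}$ is a clique. We then call

$$x(I)+\Big(1-\frac1a\Big)x(O)\le k\tag{1}$$

a *circular inequality of type $(k,a,r)$*. It is the clique-family inequality of [14] for the cliques $C_i$ and the parameter $p$. We call it *spanning* if $I\cup O=V$.

The next lemma is a version of known facts [14, 17].

**Lemma 2.2** *Let $k,a\ge1$ and $r\ge0$ be integers, and let $p=a+r$. Let $U\subseteq V$, and let $s$ be a non-negative integer vector supported on $U$. If $p\,x(U)-sx\le kp+r$ is valid for $Fract(G)$, then*

$$a\,x(U)-sx\le ak\tag{2}$$

*is valid for $STAB(G)$. It is valid for $P_h(G)$ if $a\le h$, and for $Ch(G)$ if $\min(a,r)\le1$. If $r\ge1$, a stable set satisfying (2) with equality has at most $k+1$ vertices in $U$.*

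**Proof.** Let $S$ be a stable set with $k+t$ vertices in $U$. If $t\le0$, then (2) is clear. If $t\ge1$, then $s(S)\ge pt-r=at+r(t-1)$. This gives validity and the last statement.

The statement on $P_h$ holds by definition. If $\min(a,r)\le1$, then $ar<p$. Hence, on $Fract(G)$,

$$a\,x(U)-sx\le\frac ap\big(p\,x(U)-sx\big)\le ak+\frac{ar}p<ak+1.\qquad\square$$

The sum of the inequalities $x(C_i)\le1$ is $p\,x(I\cup O)-x(O)\le n$. So the lemma applies to (1), with $s$ the incidence vector of $O$.

For a circular interval graph $H$ with cyclic order $v_1,\dots,v_N$, let $Q(H)$ be given by non-negativity and the inequalities of the cliques of consecutive vertices. The next lemma rests on the change of variables of Bartholdi, Orlin and Ratliff [1].

**Lemma 2.3** *For each integer $t$, the set $\{x\in Q(H):x(V)=t\}$ is contained in $STAB(H)$. For each $w\in\mathbb Z^V$, the function*

$$f_w(t)=\max\{wx:\ x\in Q(H),\ x(V)=t\}$$

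*is, on its domain, the minimum of finitely many affine functions with integer coefficients.*

**Proof.** Use the variables $X_i=x_{v_1}+\dots+x_{v_i}$ for $1\le i<N$, with $X_0=0$ and $X_N=t$. Each constraint takes the form $X_i-X_{i'}\le b+b't$ with $b,b'$ integers. The constraint matrix is therefore totally unimodular. The integer points of $Q(H)$ are the stable sets, so the first statement follows.

The objective is an integer combination of the $X_i$ and $t$. The dual polyhedron does not depend on $t$ and has integer vertices. Each of them gives an affine function of $t$ with integer coefficients, and $f_w$ is their minimum. □

The following lemma is the theorem of [8] for circular interval graphs (see also [15, 18]). We need the cyclic structure of the families, so we include a proof, along the lines of [8].

**Lemma 2.4** *The stable set polytope of a circular interval graph $H$ is described by non-negativity, the clique inequalities and the spanning circular inequalities.*

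**Proof.** Let $x\in Fract(H)\setminus STAB(H)$. Then $x(V)>1$, and $x(V)$ is not an integer by Lemma 2.3. Write $x(V)=k+y$ with $k\ge1$ an integer and $0<y<1$.

Extend the indices of the vertices periodically to $\mathbb Z$. Define $X$ by $X(0)=0$ and $X(i)-X(i-1)=x_{v_i}$. Let $e(i)$ be the largest integer not exceeding $i+N$ such that $J_i=\{v_{i+1},\dots,v_{e(i)}\}$ is a clique. The function $e$ is non-decreasing. Consider the following moves on $\mathbb Z$.

| Move | From, to | Cost |
|---|---|---|
| forward step | $i-1\to i$ | $x_{v_i}$ |
| backward step | $i\to i-1$ | $0$ |
| forward jump | $i\to e(i)$ | $y$ |
| backward jump | $e(i)\to i$ | $1-y-x(J_i)$ |

A function on $\mathbb Z$ *respects* a move if its increase along the move is at most the cost. A *tour* of winding number $p\in\mathbb Z$ is a sequence of moves from some $i$ to $i+pN$, regarded as a closed walk modulo $N$. It is *cheap* if its cost is less than $p(k+1)y$.

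Suppose that no tour is cheap. Subtract $(i'-i)(k+1)y/N$ from the cost of each move $i\to i'$. The resulting digraph on $\mathbb Z_N$ has no negative cycle, so it has a feasible potential. This gives a function $Y$ that respects all moves and satisfies $Y(i+N)=Y(i)+(k+1)y$.

Put $x'_{v_i}=Y(i)-Y(i-1)$. Then $x'/y$ and $(x-x')/(1-y)$ belong to $Q(H)$, and their coordinate sums are $k+1$ and $k$. By Lemma 2.3, $x\in STAB(H)$, a contradiction. So a cheap tour exists.

The function $yX$ respects all moves, so every tour costs at least $py(k+y)$. Hence cheap tours have $p>0$. The function $X$ respects all moves other than forward jumps, and $k+y\ge(k+1)y$. Hence every cheap tour contains a forward jump.

**Claim.** *Some cheap tour has no backward jump.*

Take a cheap tour with the fewest backward jumps, and suppose it has one. Then some backward jump $e(i)\to i$ is followed by zero or more steps leading to a point $i'$, and then by the forward jump $i'\to e(i')$. This part of the tour costs at least $1-x(J_i)+(X(i')-X(i))^+$.

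If $i'\le i$, this amount is non-negative and $e(i')\le e(i)$. We replace the part by backward steps. If $i'>i$, the amount equals

$$1+X(i')-X(e(i))\ \ge\ X(e(i'))-X(e(i)),$$

and we replace the part by forward steps. In both cases we get a cheap tour with fewer backward jumps. *(End of the claim.)*

Decompose such a tour into simple cycles modulo $N$. One of them is cheap. Let $p$ be its winding number and $n$ its number of jumps. Let $O$ be the set of vertices whose forward step it uses, and let $I=V\setminus O$. With $a=(k+1)p-n$, cheapness reads

$$x(O)<ay.\tag{3}$$

In particular $a\ge1$.

List the starting points of the $n$ jumps, with all their translates by multiples of $N$, as an increasing sequence $(i_l)_{l\in\mathbb Z}$. Thus $i_{l+n}=i_l+N$. The cycle passes forward over each vertex $v_m$ at least $p$ times. One of these passages is a step if $v_m\in O$, and none is if $v_m\in I$. So the number of indices $l$ with $i_l<m\le e(i_l)$ is at least $p-1$ in the first case and at least $p$ in the second.

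These indices are consecutive because $e$ is non-decreasing. They are distinct modulo $n$ because $e(i)\le i+N$. Choose $B_{v_m}$ to consist of $p-1$, respectively $p$, consecutive ones. Then $C_l\subseteq J_{i_l}$ is a clique.

Finally, put $r=p-a=n-kp$. Summing the inequalities $x(C_l)\le1$ gives $x(O)\ge py-r$. With (3) this yields $ry<r$, so $r\ge1$. We have obtained a spanning circular inequality of type $(k,a,r)$, and (3) says that $x$ violates it. □

**Corollary 2.5** *Let $G$ be a connected quasi-line graph. Either $P(G)=STAB(G)$, or $STAB(G)$ is described by non-negativity, the clique inequalities and the spanning circular inequalities.*

**Proof.** Clique inequalities and circular inequalities keep their form when edges are added. Apply Theorem 2.1 and Lemma 2.4. □

## 3 Evenly spaced subfamilies

Consider a fraction $r'/a'\ge0$ in lowest terms. In view of Lemma 2.2, we call it *admissible* for $P_h$ if $a'\le h$, and *admissible* for $Ch$ if $\min(a',r')\le1$. Every admissible fraction gives a constraint on the two numbers $x(I)$ and $x(O)$.

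**Lemma 3.1** *Consider a circular inequality of type $(k,a,r)$ in a graph $G$, and let $r'/a'$ be admissible for $P$. Put $p'=a'+r'$, $n'=kp'+r'$ and $d=a'r-ar'$. Then each $x\in P(G)$ satisfies*

$$n\,a'\big(x(I\cup O)-k\big)\le d^+\,x(I)+(n'+d)^+\,x(O).\tag{4}$$

**Proof.** For $\tau\in\mathbb Z_n$ consider the $n'$ cliques $C_{\tau+\lfloor in/n'\rfloor}$, $0\le i<n'$, counted with multiplicity. For $v\in I\cup O$, let $c_\tau(v)$ be the number of them that contain $v$, and put $s_\tau(v)=(p'-c_\tau(v))^+$.

Their clique inequalities imply $p'x(I\cup O)-s_\tau x\le n'$. By Lemma 2.2,

$$a'\big(x(I\cup O)-k\big)\le s_\tau x\qquad\text{for }x\in P(G).\tag{5}$$

The number $c_\tau(v)$ counts the multiples of $n/n'$ in a half-open interval of length $|B_v|$. So it is the floor or the ceiling of $|B_v|n'/n$, and it does not take values on both sides of the integer $p'$. Also $\sum_\tau c_\tau(v)=|B_v|n'$. Therefore

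$$\sum_\tau s_\tau(v)=(p'n-|B_v|n')^+.$$

Since $p'n-pn'=d$, this equals $d^+$ on $I$ and $(n'+d)^+$ on $O$. Now sum (5) over $\tau$. □

Suppose that $r/a>0$, after reduction, is not admissible. Then it lies strictly between two consecutive admissible fractions $r_1/a_1<r_2/a_2$, which we call its *neighbors*. They satisfy

$$a_1r_2-a_2r_1=1,\qquad a_1+a_2>h\ \text{ if }P=P_h,\qquad r_1\ge1\ \text{ if }P=Ch.\tag{6}$$

For $P_h$ these are the standard properties of consecutive Farey fractions of order $h$. For $Ch$ the neighbors are either $\frac1{b+1},\frac1b$ or $\frac b1,\frac{b+1}1$, for some integer $b\ge1$.

By (6),

$$(a,r)=m_1(a_1,r_1)+m_2(a_2,r_2),\tag{7}$$

where $m_1=ar_2-a_2r$ and $m_2=a_1r-ar_1$ are positive integers. In particular $a\ge2$. We put $p_i=a_i+r_i$ and $n_i=kp_i+r_i$ for $i=1,2$.

## 4 The excess of a circular inequality

We now show that the two neighbors determine the worst case. Let $G(n,p)$ be the intersection graph of all arcs of $\mathbb Z_n$ with $p$ or $p-1$ elements. It has $2n$ vertices and carries an obvious circular inequality, in which $I$ is the set of long arcs and $O$ the set of short ones.

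This graph is connected. It is also quasi-line, because every neighbor of an arc contains one of the two ends of that arc. The graph $G^q$ of Giles and Trotter is isomorphic to $G(2q^2-1,q+1)$.

**Theorem 4.1** *Let $P$ be $P_h$ or $Ch$, and let $k,a,r$ be positive integers.*

*(i) If $a>k$, or if $r/a$ is admissible, then each circular inequality of type $(k,a,r)$ in any graph $G$ is valid for $P(G)$.*

*(ii) Otherwise, with the notation of (6) and (7), put*

$$D=p+\frac{m_1r_1}k+\frac{m_2a_2(p-1)}{k+1-a},\qquad\gamma=\frac{m_1m_2}{aD}.$$

*For each circular inequality of type $(k,a,r)$ in any graph $G$,*

$$x(I)+\Big(1-\frac1a\Big)x(O)\le k+\gamma\qquad\text{for all }x\in P(G).$$

*Equality is attained in $G(n,p)$.*

We call $\gamma$ the *excess* of the type.

**Proof.** Let $x\in P(G)$ and put $y=x(I\cup O)-k$. Let $\Delta=y-x(O)/a$ be the amount by which $x$ violates (1), so that $x(O)=a(y-\Delta)$. Put $j=k+1-a$, so that $n=(k+1)(p-1)+j$.

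If $r/a$ is admissible, apply (4) to its reduced form. Then $d=0$ and $n'/a'=n/a$, so $\Delta\le0$.

If $j<0$, then $x(I\cup O)\le n/(p-1)<k+1$ on $Fract(G)$. So $x(I\cup O)\le k$ is valid for $P(G)$, and again $\Delta\le0$.

Assume now that $r/a$ is not admissible and that $j\ge0$. From $n=(k+1)p-a$ and $n_i=(k+1)p_i-a_i$ we get

$$a_1n-an_1=(k+1)m_2,\qquad an_2-a_2n=(k+1)m_1,\qquad n_2-m_1=p_2j+a_2(p-1)>0.$$

The two neighbors have $d=m_2$ and $d=-m_1$. So (4) gives

$$na_1y\le m_2(k+y)+n_1x(O),\qquad na_2y\le(n_2-m_1)\,x(O).$$

Substituting $x(O)=a(y-\Delta)$, we obtain

$$a\,n_1\,\Delta\le m_2k\,(1-y),\qquad a\,(n_2-m_1)\,\Delta\le m_1j\,y.\tag{8}$$

If $j=0$, the second inequality gives $\Delta\le0$, and this completes (i). If $j>0$, divide the two inequalities by $m_2k$ and $m_1j$ and add them. Since

$$m_1m_2\Big(\frac{n_1}{m_2k}+\frac{n_2-m_1}{m_1j}\Big)=m_1p_1+\frac{m_1r_1}k+m_2p_2+\frac{m_2a_2(p-1)}j=D,$$

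the result is $\Delta\le\gamma$.

It remains to prove that equality is attained in $G=G(n,p)$. Here $k\ge a\ge2$ and $j\ge1$, so $n\ge3p-2$.

The arcs that meet a given arc lie in a segment of at most $3p-2$ consecutive elements. By the Helly property of intervals, every clique is therefore contained in some $C_i$. If the arcs are ordered by their midpoints, each $C_i$ consists of consecutive vertices. Hence $G$ is a circular interval graph and $Fract(G)=Q(G)$.

Put $\delta=j/(p-1)$. Let $x^I$ be equal to $1/p$ on $I$ and to $0$ on $O$. Let $x^O$ be equal to $1/(p-1)$ on $O$ and to $0$ on $I$. Choose a random point of $Fract(G)$ as follows, and let $T$ be its coordinate sum.

| Point | Probability | Value of $T$ |
|---|---|---|
| $0$ | $m_1r_1/(kD)$ | $0$ |
| $x^I$ | $p/D$ | $k+r/p$ |
| $x^O$ | $m_2a_2/(\delta D)$ | $k+1+\delta$ |

The probabilities add up to one by the definition of $D$. The mean $x^*$ of the random point is

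$$x^*_v=\frac1D\ \ (v\in I),\qquad x^*_v=\frac{m_2a_2}{jD}\ \ (v\in O).\tag{9}$$

At the three points, the left-hand side of (1) exceeds $k$ by $-k$, $r/p$ and $-\delta r/a$ respectively. So at $x^*$ it exceeds $k$ by

$$\frac1D\Big(r-m_1r_1-\frac{m_2a_2r}a\Big)=\frac{m_2(ar_2-a_2r)}{aD}=\gamma.$$

**Claim.** $x^*\in P(G)$.

Let $wx\le\beta$ be one of the inequalities that define $P(G)$, with $w$ integer, and let $F=f_w-\beta$. By Lemma 2.3, $F$ is concave with integer slopes, and $F(k)\le0$ and $F(k+1)\le0$. We have one further piece of information in each case:

- If $P=P_h$, all slopes of $F$ are at most $h$, because $f_w(0)=0$ and $f_w(t)\le ht$.
- If $P=Ch$, then $F<1$, because $\beta=\lfloor\max f_w\rfloor$.

Since $wx^*-\beta\le\mathbb E\,F(T)$, it is enough to show that $\mathbb E\,F(T)\le0$.

By (7) we have $r>m_1r_1$ and $a>m_2a_2$, so

$$D(\mathbb ET-k)=r-m_1r_1+m_2a_2\frac{1+\delta}\delta>0,\qquad D(k+1-\mathbb ET)=a-m_2a_2+m_1r_1\frac{k+1}k>0.$$

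If $F(\mathbb ET)\le0$, we are done by Jensen's inequality. Otherwise $F$ is positive at a point between $k$ and $k+1$. Then its right slope at $k$ is an integer $A\ge1$, and its left slope at $k+1$ is an integer $-B\le-1$. By concavity,

$$F(t)\le\min\{A(t-k),\ B(k+1-t)\}$$

on the whole domain. Using this bound at the three values of $T$, we get

$$D\,\mathbb E\,F(T)\le pF(k+r/p)-L,\qquad pF(k+r/p)\le\min(Ar,Ba),$$

where $L=Am_1r_1+Bm_2a_2$. There are three cases.

If $B/A\le r_1/a_1$, then $L\ge B(m_1a_1+m_2a_2)=Ba$.

If $B/A\ge r_2/a_2$, then $L\ge A(m_1r_1+m_2r_2)=Ar$.

Otherwise $B/A$ lies strictly between the neighbors. As in (7), this gives $A\ge a_1+a_2$ and $B\ge r_1+r_2$. For $P=P_h$ this contradicts (6), since $A\le h$. For $P=Ch$ we have $r_1\ge1$, and so

$$L\ge(a_1+a_2)m_1r_1+(r_1+r_2)m_2a_2=r_1a+a_2r\ge p>pF(k+r/p).$$

In every case $\mathbb E\,F(T)\le0$. This proves the claim and the theorem. □

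Here are three instances.

1. Take $P=P_1$ and the type $(2,2,1)$. The neighbors are $0/1$ and $1/1$, and $m_1=m_2=1$. So $D=5$ and $\gamma=1/10$. The graph is $G(7,3)=G^2$. The point (9) has all coordinates $1/5$, and it violates (1) by the factor $21/20$.

2. Take $P=Ch$ and the type $(2,2,3)$. The neighbors are $1/1$ and $2/1$, and $m_1=m_2=1$. So $D=19/2$ and $\gamma=1/19$. The graph is $G(13,5)$. The point (9) has all coordinates $2/19$, and it violates (1) by the factor $39/38$. In particular, Edmonds' conjecture fails on a quasi-line graph with 26 vertices.

3. Oriolo's counterexample [14] has the parameters $n=37$ and $p=8$, which correspond to the type $(4,3,5)$. For $P=Ch$ we find $D=61/4$ and $\gamma=8/183$. So the maximum of $3x(I)+2x(O)$ over $Ch(G(37,8))$ is $12+8/61$, against $12$ over the stable sets.

## 5 The gaps

For $t\ge1$ put $\varepsilon_t=(\sqrt{t+1}-\sqrt t)^2$. This sequence is decreasing, with $\varepsilon_1=3-2\sqrt2$, $\varepsilon_2=5-2\sqrt6$ and $\varepsilon_t<1/(4t+1)$. Define $\varepsilon(P_h)=\varepsilon_h$ and $\varepsilon(Ch)=\varepsilon_2$.

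**Lemma 5.1** *In case (ii) of Theorem 4.1,*

$$\frac\gamma k\le\frac{\varepsilon(P)}{k+1}.$$

**Proof.** Put $t=a_2p_1$. By (6), $a_1p_2=t+1$. The Cauchy-Schwarz inequality gives

$$ap=(m_1a_1+m_2a_2)(m_2p_2+m_1p_1)\ge m_1m_2\big(\sqrt{t+1}+\sqrt t\big)^2.\tag{10}$$

For $P_h$ we have $t\ge a_1a_2\ge a_1+a_2-1\ge h$. For $Ch$ we have $t\ge p_1\ge2$. Hence $m_1m_2/(ap)\le\varepsilon(P)$, and the lemma follows whenever $kD\ge(k+1)p$. With $j=k+1-a$, this condition reads

$$m_1r_1+m_2a_2(p-1)\frac kj\ge p.$$

Since $j\le k$, it holds unless $r_1=0$ and $m_2=a_2=1$.

In this remaining case, (6) forces $a_1=r_2=1$ and $P=P_1$. Then $r=1$, $m_1=a-1$ and $p=a+1$. Writing $K=k+1$, we have

$$kD=Kp-1+\frac{a(a-1)}{K-a}.$$

If $K\le a^2$, then $kD\ge Kp$ again. So let $K>a^2$.

If $a\ge3$, then $Kp\ge40$, and

$$\frac{K\gamma}k\le\frac{a-1}{a(a+1)}\cdot\frac{Kp}{Kp-1}\le\frac16\cdot\frac{40}{39}<0.171<\varepsilon_1.$$

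If $a=2$, put $u=K-4>0$. Then

$$\frac k{K\gamma}=\frac{2kD}K=6-\frac2{u+6+8/u}\ge6-\frac2{6+4\sqrt2}=3+2\sqrt2=\frac1{\varepsilon_1}.\qquad\square$$

**Theorem 5.2** *For every quasi-line graph $G$,*

$$P_1(G)\subseteq\frac{21}{20}\,STAB(G)\qquad\text{and}\qquad Ch(G)\subseteq\frac{39}{38}\,STAB(G).$$

*The first factor cannot be lowered for $G(7,3)$, nor the second for $G(13,5)$. For every $h\ge1$, the least factor that works for $P_h$ on all quasi-line graphs lies between $1+\frac1{26h^2}$ and $1+\frac1{4h^2}$.*

**Proof.** The polytope $STAB(G)$ is the product of the polytopes of the components, and a point of $P(G)$ restricts to a point of the same relaxation on each component. So we may assume that $G$ is connected. By Corollary 2.5 and Theorem 4.1, the least factor is one plus the supremum of $\gamma/k$ over the types in case (ii). These types have $k\ge a\ge2$.

For $k\ge3$, Lemma 5.1 gives $\gamma/k\le\varepsilon_1/4<1/20$ for $P_1$, and $\gamma/k\le\varepsilon_2/4<1/38$ for $Ch$.

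For $k=2$ we have $a=2$, and (7) forces $m_1=m_2=a_1=a_2=1$. Then $r_2=r_1+1$ and $p=2r_1+3$, so $kD=9r_1+10$ and

$$\frac\gamma k=\frac1{18r_1+20}.$$

This is at most $1/20$. For $Ch$ we have $r_1\ge1$, so it is at most $1/38$. Instances 1 and 2 of Section 4 give equality.

For $P_h$ we have $k\ge a\ge a_1+a_2>h$. So $\gamma/k\le\varepsilon_h/(h+2)<1/(4h^2)$.

For the lower bound take the type $(4h-1,2h,1)$. Its neighbors are $0/1$ and $1/h$, with $m_1=h$ and $m_2=1$. So $D=3h+1$, and

$$\frac\gamma k=\frac1{2(3h+1)(4h-1)}\ge\frac1{26h^2}.\qquad\square$$

On a connected graph, the error is only a fraction of the weight of one vertex.

**Theorem 5.3** *Let $G$ be a connected quasi-line graph, let $w\ge0$, and let $S$ be a non-empty stable set of maximum weight. Then*

$$\max_{x\in P(G)}wx\ \le\ \alpha_w(G)+\varepsilon(P)\,\frac{w(S)}{|S|}\ \le\ \alpha_w(G)+\varepsilon(P)\max_{v\in V}w_v.$$

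*For each of the relaxations $P_h$ and $Ch$, the constant $\varepsilon(P)$ is best possible, even in the last bound.*

**Proof.** We may assume that the second alternative of Corollary 2.5 holds. By linear programming duality, there are clique inequalities and spanning circular inequalities $c_ix\le b_i$, and multipliers $\mu_i>0$, such that

$$w\le\sum_i\mu_ic_i,\qquad\sum_i\mu_ib_i=w(S).$$

By complementary slackness, $S$ satisfies each of them with equality.

If $c_ix\le b_i$ is circular of type $(k,a,r)$, then $|S|\le k+1$ by Lemma 2.2. So Theorem 4.1 and Lemma 5.1 give

$$c_ix\le b_i\Big(1+\frac{\varepsilon(P)}{|S|}\Big)\qquad\text{for }x\in P(G).$$

The same bound holds trivially for the clique inequalities. Summing with the multipliers $\mu_i$ proves the upper bound.

For sharpness, take the neighbors $0/1$ and $1/h$ if $P=P_h$, and $1/1$ and $2/1$ if $P=Ch$. In (10) these give $t=h$ and $t=2$. Choose positive integers $m_1,m_2$, define $(a,r)$ by (7), and let $k\ge a$.

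In $G(n,p)$ let $w$ be the coefficient vector of (1). Its largest entry is $1$, and $\alpha_w=k$. By Theorem 4.1 the error is exactly $\gamma$, which tends to $m_1m_2/(ap)$ as $k\to\infty$. Equality holds in (10) for a suitable positive real value of $m_1/m_2$. Rational approximations of that value bring $m_1m_2/(ap)$ arbitrarily close to $\varepsilon_t$. □

Connectivity is needed here, since the errors of disjoint copies add up.

**Corollary 5.4** *Let $G$ be a connected quasi-line graph with non-negative integer weights $w$. Then $\alpha_w(G)=\lfloor\max_{x\in P(G)}wx\rfloor$ if $P=P_h$ and all weights are at most $4h+1$, or if $P=Ch$ and all weights are at most $9$.*

**Proof.** We have $(4h+1)\varepsilon_h<1$ and $9\varepsilon_2<1$. □

The *Hall ratio* $\rho(G)$ is the maximum of $|U|/\alpha(U)$ over the non-empty sets $U\subseteq V$. It is a lower bound for the fractional chromatic number $\chi_f(G)$.

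**Corollary 5.5** *Every quasi-line graph satisfies $\chi_f(G)\le\frac{21}{20}\rho(G)$, and $G^2$ satisfies it with equality.*

**Proof.** The vector with all coordinates $1/c$ lies in $P_1(G)$ if and only if $c\ge\rho(G)$. It lies in $STAB(G)$ if and only if $c\ge\chi_f(G)$. So the inequality follows from Theorem 5.2. Instance 1 of Section 4 shows that $\rho(G^2)\le5$ and $\chi_f(G^2)\ge21/4$. □

## 6 Open questions

Our constants do not extend to claw-free graphs, where the supremum of $\chi_f/\rho$ is $3/2$. Indeed, a closed neighborhood in a claw-free graph has stability number at most two, so it has at most $2\rho$ vertices. The fractional version of Reed's bound [13] says that $\chi_f$ is at most the average of the clique number and the largest size of a closed neighborhood. Hence $\chi_f\le\frac32\rho$. Conversely, take the complete join of an $m$-clique with an $m$-vertex graph of stability number two and clique number $o(m)$ (see [12]). It has $\rho=m+o(m)$ and $\chi_f\ge3m/2$.

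These examples have stability number two. What are the gaps of $P_1$ and $Ch$ on connected claw-free graphs with stability number at least four?

A second question concerns circulants. Their non-rank facets are well documented [16], but our extremal graphs use arcs of two lengths. We do not know the worst ratios when $G$ is required to be a circulant.

Finally, Theorem 4.1 gives the largest violation for each type over all graphs, and a particular graph may do better. Can one decide in polynomial time whether a given quasi-line graph satisfies $Ch(G)=STAB(G)$? And what is the smallest quasi-line graph that does not?
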